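# Solving General-Sum Combinatorial Games using Best Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider games in which any number of players choose combinatorial objects such as paths, cuts or policies, and in which a new strategy can be found only as a best response to a mixture of strategies found earlier. We determine, up to factors logarithmic in the rank, how many best responses are needed to compute a high-accuracy coarse correlated equilibrium. For a game of rank $r$, we give a deterministic algorithm that reaches accuracy $\epsilon$ with $O(r^2\log r\,\log(r/\epsilon))$ best responses per player. It uses no description of the strategy sets and no factorization of the payoffs, and it yields exact equilibria in polynomial time. We then show that every randomized algorithm needs $\Omega(r^2\log(1/\epsilon)/\log r)$ best responses when $\epsilon\le 1/(36r^3)$, already for two players. The problem is thus quadratically harder than convex minimization in $r$ variables. Finally, we show that correlated and Nash equilibria require $\Omega(1/\sqrt\epsilon)$ best responses even at constant rank.

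**Keywords:** combinatorial games, best-response oracles, coarse correlated equilibria, ellipsoid against hope, Lewis weights, oracle complexity

## 1 Introduction

Gupta, Goemans and Jaillet (2016) study two-player zero-sum games whose pure strategies are the vertices of two polytopes and whose loss is bilinear. They solve these games by the ellipsoid method, by mirror descent and by multiplicative weights. The three methods need, respectively, linear optimization, projection and counting over a strategy polytope.

Each of these primitives asks for more than the ability to play well. A player who can respond optimally to any mixed strategy of the opponent optimizes only in the directions that the opponent can generate. Shortest paths and minimum cuts are easy for nonnegative costs and NP-hard for arbitrary ones. A program that trains a policy against a population of opponents may expose no polytope at all. For unstructured games, best responses are not enough (Hazan and Koren, 2016). We ask whether they are enough once the payoffs have low rank, and we ask this for general-sum games with any number of players.

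Let player $i\in\{1,\dots,n\}$ have strategy set $S_i$ and utility $u_i:\Omega\to[0,1]$, where $\Omega=\prod_i S_i$. A *deviation* is a pair $d=(i,s)$ with $s\in S_i$. Its gain at a profile $\omega$ is
$$G(d,\omega)=u_i(s,\omega_{-i})-u_i(\omega).$$
A distribution $\lambda$ on $\Omega$ is an *$\epsilon$-coarse correlated equilibrium* ($\epsilon$-CCE) if
$$\sum_\omega \lambda_\omega\, G(d,\omega)\le\epsilon\qquad\text{for every deviation } d. \tag{1}$$
We call the rank of $G$ the *rank of the game*. If $S_i\subseteq\mathbb R^{m_i}$ and $u_i$ is linear in the strategy of player $i$, the rank is at most $\sum_i(m_i+1)$. This covers spanning tree and matching games, network congestion games, and extensive-form games with perfect recall.

The system (1) typically has exponentially many variables and exponentially many constraints. Papadimitriou and Roughgarden (2008) noted the lack of general techniques for such programs, and Gupta et al. begin from that remark.

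### 1.1 Equilibria from best responses

The *ellipsoid against hope* method solves (1) by running the ellipsoid algorithm on its dual. For exponentially large strategy sets it uses separation oracles for the strategy polytopes (Farina and Pipis, 2024). Methods that use only best responses, such as double oracle and its multi-player versions, are common in practice, but double oracle can take exponentially many iterations (Zhang and Sandholm, 2024).

**First contribution:** We give a deterministic algorithm, SHIFT-INSERT, that finds an $\epsilon$-CCE of any game of rank $r$ with $O(r^2\log r\,\log(r/\epsilon))$ best responses per player (Theorem 2). Every query is a probability distribution over profiles of strategies already found. For rational utilities we obtain an exact CCE in polynomial time (Corollary 6).

### 1.2 A quadratic lower bound

Minimizing a convex function of $r$ variables takes $O(r\log(1/\epsilon))$ oracle calls (Nemirovski and Yudin, 1983). Since (1) is a linear program of rank $r$, and has a solution supported on $r+1$ profiles, one might expect the same bound here.

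**Second contribution:** We show that $\Omega(r^2\log(1/\epsilon)/\log r)$ best responses are necessary for $\epsilon\le1/(36r^3)$ (Theorem 7). The bound holds for symmetric two-player games, and for randomized algorithms with unlimited time and memory. It matches Theorem 2 within a factor $O(\log^2 r)$.

### 1.3 Finer solution concepts

**Third contribution:** A short example shows that correlated and Nash equilibria need $\Omega(1/\sqrt\epsilon)$ best responses at constant rank (Proposition 10). Of these three solution concepts, only the CCE reduces to best responses with cost polynomial in $\log(1/\epsilon)$.

**Comparison of approaches.** No-regret learning is decentralized, but its general bounds are polynomial in $1/\epsilon$. The ellipsoid against hope reaches high accuracy, but needs access to the polytopes. Our algorithm reaches high accuracy without that access. Our lower bound does not address moderate accuracy, such as constant $\epsilon$.

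Section 2 discusses earlier work and Section 3 defines the model. Sections 4, 5 and 6 prove the three results and do not depend on one another. Appendix A treats finite precision.

## 2 Related work

Hart and Schmeidler (1989) proved the existence of correlated equilibria by duality. Papadimitriou and Roughgarden (2008) made the argument algorithmic, and Jiang and Leyton-Brown (2015) gave an exact version that uses pure profiles. Farina and Pipis (2024) extended the method to polyhedral games and linear deviations. Their framework combines a "good-enough response" for one side of a bilinear game with a separation oracle for the other. Theorem 2 replaces the separation oracle by best responses, and needs no coordinates. Cox, Juditsky and Nemirovski (2017) solve large zero-sum games of low rank, given a factorization and linear minimization oracles.

Double oracle is due to McMahan, Gordon and Blum (2003). Lanctot et al. (2017) adapted it to reinforcement learning, and Marris et al. (2021) to coarse correlated equilibria. Assos et al. (2023) compute approximate CCEs from best responses in possibly infinite games. Their setting is more general than ours, and their bound is exponential in $1/\epsilon$ and in the sequential fat-shattering dimension. Dudík et al. (2020) obtain no-regret learners from best-response oracles by building perturbations out of the opponent's actions. The lower bound of Hazan and Koren (2016) is $\tilde\Omega(\sqrt N)$ for zero-sum games with $N$ strategies and unrestricted rank.

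We use several known ideas. Our potential is a regularized form of the variational problem behind $\ell_1$ Lewis weights (Lewis, 1978; Cohen and Peng, 2015), and it plays a role similar to Vaidya's (1996) volumetric barrier. Claim (e) in Section 4.2 is the determinant argument familiar from linear bandits (Dani, Hayes and Kakade, 2008). The ladder in Section 5 and the example in Section 6 are related to the bigger-number and incrementing games of Zhang and Sandholm (2024).

## 3 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. We extend $G$ bilinearly to finitely supported signed weights on deviations and on profiles. For $\lambda\ge0$, let
$$h(\lambda)=\max_d G(d,\lambda).$$
Thus $\lambda/|\lambda|_1$ is an $\epsilon$-CCE exactly when $h(\lambda)\le\epsilon|\lambda|_1$.

An algorithm is given $\epsilon\in(0,1)$, an upper bound $r\ge2$ on the rank, and one strategy of each player. A strategy is *known* if it was given or has been returned by an oracle. Queries and the output may involve only known strategies. There are two oracles.

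- The *best-response oracle* of player $i$ takes a distribution over profiles and returns $s\in S_i$ maximizing the expectation of $u_i(s,\omega_{-i})$.
- The *payoff oracle* returns expected utilities under a product distribution.

The second oracle is the usual polynomial expectation assumption. For a fixed number of players, payoffs at pure profiles suffice to implement it.

One call to each player's best-response oracle gives a deviation $\mathrm{BR}(\lambda)$ attaining $h(\lambda)$. The only other property of games that we need is the following, due to Hart and Schmeidler and, in this pure form, to Jiang and Leyton-Brown.

**Lemma 1.** *Given a distribution $p$ on known deviations, one can find in polynomial time, using only the payoff oracle, a profile $\omega=\mathrm{Reply}(p)$ of known strategies with $G(p,\omega)\le0$.*

*Proof.* Let $p_i$ be the mass that $p$ puts on player $i$. Let $\pi_i$ be the conditional distribution on $S_i$, or any known strategy if $p_i=0$. The product distribution $\pi$ satisfies $G(p,\pi)=\sum_i p_i\,(u_i(\pi_i,\pi_{-i})-u_i(\pi))=0$. The function $G(p,\cdot)$ is linear in each factor. We can therefore replace the factors one at a time by pure strategies in their supports without increasing it. ∎

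## 4 Computing coarse correlated equilibria

**Theorem 2.** *In a game of rank at most $r$, SHIFT-INSERT returns an $\epsilon$-CCE after $O(r^2\log r\,\log(r/\epsilon))$ calls to each best-response oracle. The output is supported on $O(r\log(r/\epsilon))$ profiles. For rational utilities, the running time is polynomial in $n$, $r$, $\log(1/\epsilon)$ and the encoding length of the utilities.*

The proof applies to any matrix $G$ of rank at most $r$ with entries in $[-1,1]$, given access to its entries and to the procedures BR and Reply.

### 4.1 A potential for weighted vectors

A *pool* is a list of vectors $a_1,\dots,a_m\in\mathbb R^k$ with weights $\lambda_i\ge0$. Its *sum* is $c=\sum_i\lambda_ia_i$. Its *potential* is
$$\Phi=\min_{N\text{ invertible}}J(N),\qquad J(N)=\sum_i\lambda_i|Na_i|+\tfrac12\big(|N|_F^2-k\big)-\ln|\det N|.$$
The function $J$ is unchanged when $N$ is multiplied on the left by an orthogonal matrix. On positive definite matrices it is strongly convex and tends to infinity at the boundary. So it has a unique positive definite minimizer, which we now call $N$. Define
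$$\langle g,g'\rangle=g^TN^2g',\qquad \|g\|=|Ng|,\qquad w_i=\lambda_i\|a_i\|,\qquad \theta_i=Na_i/\|a_i\|,$$
with $\theta_i=0$ if $a_i=0$. Differentiating $J((I+E)N)$ at $E=0$ gives
$$\sum_i w_i\theta_i\theta_i^T+N^2=I. \tag{2}$$

**Lemma 3.** *Suppose the $a_i$ span a space of dimension at most $r$.*

*(i) $\sum_i w_i\le r$.*

*(ii) $\Phi$ does not decrease when a weight is increased, a vector is appended, or a coordinate is appended to all the vectors.*

*(iii) Dividing all weights by $\gamma\ge1$ lowers $\Phi$ by at most $r\ln\gamma$.*

*(iv) $0\le\Phi\le1+r\ln(1+\sum_i\lambda_i|a_i|)$.*

*Proof.* (i) The matrix $\sum_iw_i\theta_i\theta_i^T$ has rank at most $r$, is at most $I$, and has trace $\sum_iw_i$.

(ii) The first two changes increase $J$ pointwise. For the third, use left orthogonal invariance to take the new minimizer lower triangular, with leading block $N_0$ and last diagonal entry $s>0$. Its value is at least $J(N_0)+(s^2-1)/2-\ln s\ge J(N_0)$.

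(iii) Let $N'$ be optimal for $\lambda/\gamma$, and let $P$ be the orthogonal projection onto the span. The value of $N'(P/\gamma+I-P)$ for the weights $\lambda$ exceeds the value of $N'$ for $\lambda/\gamma$ by at most $r\ln\gamma$.

(iv) The lower bound follows by applying $(s^2-1)/2\ge\ln s$ to the singular values. For the upper bound, use (iii) with $\gamma=1+\sum_i\lambda_i|a_i|$. The scaled pool has $J(I)\le1$. ∎

**Lemma 4.** *Replace each $\lambda_i$ by $\lambda_i(1+v_i)\ge0$, and append a vector $a$ with weight $t\ge0$. If $s=(\sum_iw_iv_i^2)^{1/2}+t\|a\|$ is at most $1/2$, then $\Phi$ increases by at least $\sum_iw_iv_i+t\|a\|-s^2$.*

*Proof.* Let $\theta=Na/\|a\|$ (zero if $a=0$), and put
$$E=\sum_iw_iv_i\theta_i\theta_i^T+t\|a\|\,\theta\theta^T.$$
For symmetric $X$ with $|X|_F=1$, Cauchy–Schwarz and (2) give
$$\sum_iw_iv_i\,\theta_i^TX\theta_i\le\Big(\sum_iw_iv_i^2\Big)^{1/2}\Big(\sum_iw_i|X\theta_i|^2\Big)^{1/2}\le\Big(\sum_iw_iv_i^2\Big)^{1/2}.$$
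Hence $|E|_F\le s$.

By polar decomposition, it suffices to bound the new objective $J'$ at matrices $HN$ with $H\succ0$. We use $|H\theta|\ge\theta^TH\theta$ for unit vectors $\theta$, the inequality $H^2\succeq2H-I$, and (2). These give
$$J'(HN)\ge\operatorname{tr}\big(H(I+E)\big)-\ln\det H-\tfrac12\operatorname{tr}N^2-\tfrac k2-\ln\det N.$$
The first two terms total at least $k+\ln\det(I+E)$. Taking traces in (2) shows that $\Phi=\frac k2-\frac12\operatorname{tr}N^2-\ln\det N$. The increase is therefore at least $\ln\det(I+E)\ge\operatorname{tr}E-|E|_F^2$. ∎

For $g\in\mathbb R^k$, define $v(g)\in\mathbb R^m$ by $v(g)_i=\theta_i^TNg$. By (2), the vector $v=v(g)$ satisfies
$$|v|_\infty\le\|g\|,\qquad\sum_iw_iv_i^2\le\|g\|^2,\qquad\sum_iw_iv_i=\langle c,g\rangle,\qquad\sum_i\lambda_iv_ia_i=g-N^2g, \tag{3}$$
and $|N^2g|\le\|g\|$. So the sum can be moved in any direction, up to a small error, by reweighting alone. We use two operations.

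- *Shift along $g\ne0$:* scale $g$ so that $\|g\|=1/16$, and replace $\lambda$ by $\lambda\circ(1+v(g))$.
- *Insert $a\ne0$:* append $a$ with weight $t=1/(16\|a\|)$, and replace the old weights by $\lambda\circ(1-v(ta))$.

**Corollary 5.** *A shift adds $g$ to the sum and an insertion preserves the sum, each up to an error of Euclidean norm at most $1/16$. A shift raises $\Phi$ by at least $1/256$ if $\langle c,g\rangle\ge\|g\|/4$. An insertion does so if $\langle c,a\rangle\le\|a\|/2$.*

*Proof.* Apply (3) and Lemma 4. The two increases are at least $\frac1{64}-\frac1{256}$ and $\frac1{32}-\frac1{64}$. ∎

### 4.2 The SHIFT-INSERT algorithm

**Key idea:** We keep unnormalized weights $\lambda$ on profiles. Each accepted update raises $h(\lambda)$ by at most a constant and raises $\Phi$ by at least a constant. By Lemma 3(iv), the total weight then grows exponentially while $h(\lambda)$ grows linearly.

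To find an update we search for a reweighting that no deviation exploits. If the search fails, it produces a mixture of deviations that exploits every useful reweighting, and the reply to that mixture can be inserted. The search is itself driven by a second pool, made of deviations. Carrying that pool from one search to the next saves a factor of $\log(1/\epsilon)$.

Let $\Lambda=C_0r^4/\epsilon^2$ for a large absolute constant $C_0$, and let $R=\Lambda^2$. The algorithm keeps profiles $\omega_1,\dots,\omega_m$ with weights $\lambda$, and deviations $d_1,d_2,\dots$ with weights $x$. Every deviation returned by BR is added to the list, at first with weight zero. The algorithm runs in phases and uses two pools.

*The profile pool* has weights $\lambda$ and vectors $a(\omega_i)$, where $a(\omega)=(G(d_j,\omega))_{j\le k}$ and $k$ is the number of deviations listed when the phase began. The symbols $\Phi$, $c$, $w$, $\|\cdot\|$ and $v(\cdot)$ refer to this pool. Define
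$$V=\Big\{v\in[-\tfrac18,\tfrac18]^m:\ \sum_iw_iv_i^2\le\tfrac1{64},\ \ \sum_iw_iv_i\ge\tfrac3{128}\Big\}.$$
By Lemma 4, reweighting by any $v\in V$ raises $\Phi$ by at least $1/128$. By (3) and Lemma 3(i),
$$\|g\|=\tfrac1{16},\quad\langle c,g\rangle\ge\tfrac1{32},\quad|v-v(g)|_\infty\le\tfrac1{128r}\quad\Longrightarrow\quad v\in V. \tag{4}$$
In particular, $V$ is nonempty when $\|c\|\ge1/2$.

*The deviation pool* has weights $x$ and vectors $f(d)=(1,G(d,\omega_1),\dots,G(d,\omega_m))$, with coordinates indexed from $0$. These span at most $r+1$ dimensions. We write $\Psi$ for its potential, $F$ for its sum, and $\|\cdot\|_x$, $\langle\cdot,\cdot\rangle_x$ for its norm and inner product. Define
$$K=\{g:\langle F,g\rangle_x\ge\tfrac12\|g\|_x\},\qquad L_v(g)=\sum_{i\ge1}\lambda_iv_ig_i-g_0,\qquad|g|_\lambda=|g_0|+\sum_{i\ge1}\lambda_i|g_i|.$$
When $V$ is nonempty, at least one of the following holds.

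- **(A)** Some $v\in V$ has $L_v(g)\le0$ for all $g\in K$.
- **(B)** Some nonzero $g\in K$ has $L_v(g)\ge0$ for all $v\in V$.

Indeed, (A) holds if $K=\{0\}$. Otherwise, apply the minimax theorem to $L_v(g)$ on the compact convex sets $V$ and $\{g\in K:\langle F,g\rangle_x=1\}$.

---

**Algorithm 1: SHIFT-INSERT**

Start with the given profile $\omega_1$ at weight $1$, and with $d_1=\mathrm{BR}(\omega_1)$ at weight $0$. While $|\lambda|_1<\Lambda$, perform the following phase.

1. *Search.* If $\|c\|<1/2$, let $p=d_1$ and go to line 2. Otherwise repeat:
   - If (A) holds, let $d=\mathrm{BR}(\lambda\circ(1+v))$. If $G(d,\lambda\circ v)\le2$, *accept*: set $\lambda\leftarrow\lambda\circ(1+v)$ and go to line 3. If not, let $x'$ result from inserting $f(d)$ into the deviation pool.
   - If (A) fails, let $x'$ result from shifting the deviation pool along the vector $g$ of (B).
   - Let $F'$ be the sum for the weights $x'$. If $|F'|_\lambda\ge256rR$, let $p=x'/|x'|_1$ and go to line 2, leaving $x$ unchanged. Otherwise set $x\leftarrow x'$.
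2. *Reply.* Let $\omega=\mathrm{Reply}(p)$, $a=a(\omega)$ and $t=\min\{\Lambda,1/(16\|a\|)\}$. Let $\lambda'$ give weight $t$ to $\omega$ and weights $\lambda\circ(1-v(ta))$ to the old profiles. Call $\mathrm{BR}(\lambda')$. If every listed deviation $d$ has $|G(d,\lambda'-\lambda)|\le1/4$, *accept*: append $\omega$ and set $\lambda\leftarrow\lambda'$. Otherwise *reject*.
3. *Rescale.* Set $x\leftarrow x/(512r)$.

Return $\lambda/|\lambda|_1$.

---

*Proof of Theorem 2.* We work in exact arithmetic here and treat the running time in Appendix A. Count each phase and each search iteration as a *step*. Consider the first $\epsilon\Lambda/4$ steps, or the whole run if it is shorter. During these steps at most $\Lambda$ deviations and at most $\Lambda$ profiles appear. We prove six claims.

**(a)** *Every phase starts with $|F|_\lambda\le R$.*

This holds initially, and the search keeps $|F|_\lambda<256rR$. An acceptance in line 1 multiplies $|F|_\lambda$ by at most $9/8$. After an acceptance in line 2, each old weight has grown by a factor of at most $17/16$. Since $F_0=|x|_1$, the new coordinate contributes
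$$t\,|G(x,\omega)|\le|G(x,\lambda'-\lambda)|+|G(x,\lambda\circ v(ta))|\le\tfrac14F_0+\tfrac1{16}\sum_{i\ge1}\lambda_i|F_i|.$$
In both cases $|F|_\lambda$ grows by a factor of at most $5/4$, and line 3 restores the bound.

**(b)** *Suppose the search loop ends with a mixture $p$. Then $G(p,\lambda\circ v(g))\ge1/2$ whenever $\|g\|=1/16$ and $\langle c,g\rangle\ge1/32$.*

By Corollary 5, $F'$ is the sum of three parts: the value of $F$ at the start of the phase, the shift directions, and one error per iteration. Each shift direction has $L_v\ge0$ for all $v\in V$. Each error has $|\cdot|_\lambda\le(1+\Lambda)/16\le\Lambda$, so the errors total at most $R$. Since $|L_v(\cdot)|\le|\cdot|_\lambda$, claim (a) gives
$$L_v(F')\ge-2R\qquad\text{for all }v\in V.$$
By (4), we may take $v_i=v(g)_i-\operatorname{sign}(F'_i)/(128r)$. Using $F'_0\ge0$, we obtain
$$\sum_{i\ge1}\lambda_i\,v(g)_i\,F'_i-\tfrac12F'_0\ \ge\ \frac{|F'|_\lambda}{128r}-2R\ \ge\ 0.$$
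Dividing by $F'_0=|x'|_1>0$ proves the claim.

**(c)** *An accepting phase raises $h(\lambda)$ by at most $2$. Unless it is the last phase, it raises $\Phi$ by at least $1/256$.*

Let $\lambda'$ be the accepted weights and let $d=\mathrm{BR}(\lambda')$. Then $h(\lambda')=G(d,\lambda)+G(d,\lambda'-\lambda)\le h(\lambda)+2$.

For an acceptance in line 1, the increase in $\Phi$ follows from $v\in V$. Consider an acceptance in line 2. If $t=\Lambda$, the algorithm stops. Otherwise the update is an insertion, and by Corollary 5 it suffices to show $\langle c,a\rangle\le\|a\|/2$. This is clear if $\|c\|<1/2$. If $\|c\|\ge1/2$ and the inequality fails, then (b) applies to $g=ta$, and
$$G(p,\lambda'-\lambda)=t\,G(p,\omega)-G(p,\lambda\circ v(ta))\le-\tfrac12.$$
But $p$ is a mixture of listed deviations, so the phase would have rejected.

**(d)** *There are $O(r\log\Lambda)$ accepting phases.*

Between phases the profile vectors only gain coordinates, which does not lower $\Phi$. At the start of a phase, $\Phi\le1+r\ln(1+\Lambda^2)$ by Lemma 3(iv). Now apply (c).

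**(e)** *There are $O(r\log\Lambda)$ rejecting phases.*

Let $y_j$ be the row $G(d_j,\cdot)$, restricted to all profiles that appear in the steps under consideration. Put
$$M_j=(32\Lambda)^{-2}I+\sum_{l\le j}y_ly_l^T.$$
Consider a rejecting phase that starts with $k$ deviations, and let $\Delta=\lambda'-\lambda$. Then $|\Delta|\le2\Lambda$. By (3), $\sum_{l\le k}(y_l^T\Delta)^2\le t^2\|a\|^2\le1/256$. Hence $\Delta^TM_k\Delta\le1/128$.

Some $d_j$ has $(y_j^T\Delta)^2>1/16$, and it must have been listed during this phase. Cauchy–Schwarz gives $y_j^TM_k^{-1}y_j\ge8$. So the determinant at least doubles during the phase. On the other hand, $\sum_ly_ly_l^T$ has rank at most $r$ and trace at most $\Lambda^2$. The determinant therefore grows by a total factor of at most $(1+1024\Lambda^4)^r$.

**(f)** *There are $O(r^2\log r\,\log\Lambda)$ search iterations.*

When $f(d)$ is inserted, we have $L_v(f(d))=G(d,\lambda\circ v)-1>1$, so $f(d)\notin K$ by (A). Every shift is along a vector of $K$. By Corollary 5, each assignment $x\leftarrow x'$ raises $\Psi$ by at least $1/256$. At most one iteration per phase makes no such assignment.

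By Lemma 3, $\Psi$ decreases only in line 3, and then by at most $(r+1)\ln(512r)$. Also $\Psi=O(r\log\Lambda)$ throughout, because $|x|_1<256rR$. Claims (d) and (e) now give the bound.

By (d), (e) and (f), the number of steps under consideration is at most $Cr^2\ln r\,\ln\Lambda$, where $C$ does not depend on $C_0$. For large $C_0$ this is less than $\epsilon\Lambda/4-1$, so the algorithm stops within these steps. It then has $|\lambda|_1\ge\Lambda$, and (c) gives $h(\lambda)\le1+\epsilon\Lambda/2\le\epsilon|\lambda|_1$. Each step makes at most one call to BR, and only accepting phases add profiles. Finally, $\log\Lambda=O(\log(r/\epsilon))$. ∎

### 4.3 Exact equilibria

**Corollary 6.** *If all utilities are multiples of $1/U$ for an integer $U$, an exact CCE can be computed from the two oracles in time polynomial in $n$, $r$ and $\log U$.*

*Proof.* Apply Theorem 2 with $\epsilon=1/(2\,(r+2)!\,U^{r+3})$. Consider the linear program that minimizes $z$ subject to $U\,G(d,\lambda)\le z$ for all $d$, where $\lambda$ is a distribution on the profiles found.

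At an optimal vertex, $\lambda$ has at most $r+1$ nonzero entries. Otherwise some nonzero perturbation on its support would preserve both $|\lambda|_1$ and $G(\cdot,\lambda)$. By Cramer's rule, the optimal value has denominator at most $(r+2)!\,U^{r+2}$. This value is at most $U\epsilon$, so it is at most $0$.

The exact CCEs on these profiles thus form a nonempty polytope of polynomial dimension and facet complexity, and BR is a separation oracle for it. A point of such a polytope can be found in oracle-polynomial time (Grötschel, Lovász and Schrijver, 1988, Section 6.4). ∎

## 5 A quadratic lower bound

**Theorem 7.** *Let $r\ge100$ and $\epsilon\le1/(36r^3)$. Suppose a randomized algorithm finds an $\epsilon$-CCE with probability at least $2/3$ in every symmetric two-player game of rank at most $r$. Then in the worst case it makes $\Omega(r^2\log(1/\epsilon)/\log r)$ best-response calls. This holds when the oracles break ties by a fixed order on the strategies.*

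**Key idea:** The strategies are arranged in stages, and every approximate equilibrium uses the last stage. Each stage is a random zero-sum game, except for one hidden strategy, its *key*. Best responses reach the next stage only after the key is known, and finding it takes $\Omega(r)$ calls. All stages reuse the same $O(r)$ dimensions.

Set
$$m=\Big\lfloor\frac{r-6}4\Big\rfloor,\qquad\delta=\frac1{12m},\qquad\eta=\frac1{192m^2},\qquad\rho=\frac{\eta}{4m},\qquad B=\Big\lfloor\frac{\ln(1/\epsilon)}{\ln(3/\rho)}\Big\rfloor.$$
Since $3/\rho=2304m^3\le36r^3$, we have $B\ge1$ and $\epsilon\le(\rho/3)^B$.

### 5.1 Hiding a key

Let $Y$ be a skew-symmetric $m\times m$ matrix whose entries above the diagonal are independent and uniform on the multiples of $\delta$ in $[-1,1]$. Let $\kappa\in[m]$ be uniform and independent of $Y$. With $\Pi=I-\mathbf 1\mathbf 1^T/m$, put
$$W(Y,\kappa)=\Pi Y\Pi+\delta\,(e_\kappa\mathbf 1^T-\mathbf 1e_\kappa^T).$$
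This matrix is skew-symmetric with entries in $[-4,4]$. Each column other than column $\kappa$ sums to $\delta$.

The *lock* with key $\kappa$ consists of vectors $\ell_1,\dots,\ell_m\in\mathbb R^m$. For $j\ne\kappa$, $\ell_j$ is column $j$ of $W(Y,\kappa)$, and $\ell_\kappa=(\delta/m)\mathbf 1$. Thus every $\ell_j$ sums to $\delta$. *Opening* an index $j$ reveals $\ell_j$ and whether $j=\kappa$.

**Lemma 8.** *Let $q=\lfloor(m-1)/16\rfloor$. For any adaptive procedure, the key is among the first $q$ indices opened with probability at most $1/4$.*

*Proof.* We may assume the procedure is deterministic. For $\kappa\ne\kappa'$, let
$$Z=\delta(e_\kappa-e_{\kappa'})\mathbf 1^T-\delta\mathbf 1(e_\kappa-e_{\kappa'})^T-m\delta\,(e_\kappa e_{\kappa'}^T-e_{\kappa'}e_\kappa^T).$$
This matrix is skew-symmetric and $\mathbf 1^TZ=0$, so $\Pi Z\Pi=Z$. It follows that $W(Y,\kappa)$ and $W(Y+Z,\kappa')$ agree outside columns $\kappa$ and $\kappa'$.

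The entries of $Z$ are multiples of $\delta$, and those above the diagonal have absolute values summing to $3(m-2)\delta$. The total variation distance between $Y$ and $Y+Z$ is therefore at most $3m\delta/2=1/8$. So, except with probability $1/8$, the runs with keys $\kappa$ and $\kappa'$ can be coupled to coincide until one of these two indices is opened.

Let $O$ be the set of the first $q$ indices opened, and let $\Pr_\kappa$ denote probability given the key $\kappa$. Splitting according to which of the two indices is opened first gives
$$\Pr\nolimits_\kappa[\kappa\in O]\le\Pr\nolimits_\kappa[\kappa'\in O]+\Pr\nolimits_{\kappa'}[\kappa\in O]+\tfrac18.$$
Averaged over ordered pairs $\kappa\ne\kappa'$, the right side is at most $2q/(m-1)+1/8\le1/4$. ∎

### 5.2 A ladder of low rank

There are $T=mB$ stages. We identify $t\in[T]$ with a pair $(b,i)\in\{0,\dots,B-1\}\times[m]$ in lexicographic order, and set $\sigma_t=\rho^b$. For $t=(b,i)$ and $s=(b',i')$, define
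$$C(t,s)=\rho^b\big[(b-b')(3m-i)-\mathbb 1\{i<i'\}\big]+\eta\,(\rho^b-\rho^{b'}).$$

**Lemma 9.** *(i) If $t<s$, then $C(t,s)\le-\sigma_t$.*

*(ii) On $t\ge s$, the function $C(t,s)$ is nonincreasing in $t$, starts at $0$, and stays at least $-\eta\sigma_s$.*

*Proof.* (i) If $b=b'$, the value is $-\rho^b$. If $b<b'$, it is at most $\rho^b(-2m+\eta)$.

(ii) If $b=b'$, the value is $0$. If $b>b'$, the bracket is positive, which gives the lower bound. In that case, increasing $i$ by one lowers the first term of the bracket by at least $1$ and raises the second by at most $1$. It remains to compare $(b,m)$ with $(b+1,1)$ for $b\ge b'$. For this it suffices that
$$\rho\,[\,3m(b-b')+3m+\eta\,]\le2m(b-b')+\eta,$$
which holds because $\rho=\eta/(4m)$. ∎

### 5.3 The game

Draw an independent lock $(\ell^t_j)_{j\in[m]}$ with key $\kappa_t$ for each $t<T$, and put $\ell^T_j=0$. Both players have the strategy set $[T]\times[m]$. For $z=(t,j)$, let $\tau(z)=t+1$ if $t<T$ and $j=\kappa_t$, and let $\tau(z)=t$ otherwise. For $z=(t,j)$ and $z'=(t',j')$, define
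$$A(z,z')=C\big(t,\tau(z')\big)+\frac{\sigma_{t'}}8\,\ell^{t'}_{j'}(j). \tag{5}$$
A player who uses $z$ against $z'$ receives utility $\frac12+A(z,z')/(8mB)$, which lies in $[0,1]$. The initial strategy is $(1,1)$, and the oracles return the lexicographically first best response. We let both players share all known strategies.

*Proof of Theorem 7.* We establish four properties of this game.

**(a)** *The rank is at most $r$.*

In the utility matrix, the indicator term of $C$ has rank at most $m-1$. The other terms of $C$, together with the constant $\frac12$, have rank at most $3$. The lock term depends on $z$ only through $j$, so it has rank at most $m$. The utility matrix thus has rank at most $2m+2$, and $G$ has rank at most $2(2m+3)\le r$.

**(b)** *Every $\epsilon$-CCE uses a strategy of stage $T$.*

Let $z,z'$ have stages $t\le t'<T$. We first show that
$$A(z,z')+A(z',z)\le0. \tag{6}$$
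If $t=t'$ and neither strategy is a key, both ladder terms vanish and the lock terms cancel by skew-symmetry. In every other case, Lemma 9 shows that one ladder term is at most $-\sigma_t$ and the other is at most $0$. Each lock term is at most $\sigma_t/2$, so (6) follows.

Now let $z^*$ be the uniform mixture over stage $T$. For every $z'$ of stage $t'<T$,
$$A(z^*,z')\ge-\eta\sigma_{t'}+\frac{\sigma_{t'}\delta}{8m}=\eta\sigma_{t'}\ge\eta\rho^{B-1}.$$
Take any distribution on profiles that avoids stage $T$. By (6), the gains of the two players from deviating to $z^*$ sum to at least $2\eta\rho^{B-1}/(8mB)=\rho^B/B$. So some pure deviation gains at least $\rho^B/(2B)>(\rho/3)^B\ge\epsilon$.

**(c)** *No strategy of a stage above $t$ becomes known before the key $(t,\kappa_t)$ does.*

Suppose all known strategies have stage at most $t$ and this key is not among them. Then every known $z'$ has $\tau(z')\le t$. By (5) and Lemma 9(ii), the payoff of $(s,j)$ against any mixture of known strategies is nonincreasing in $s$ for $s\ge t$. Hence the first best response has stage at most $t$.

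**(d)** *Call stage $t<T$ quick if its key is among the first $q$ strategies of that stage to become known. Each stage is quick with probability at most $1/4$.*

Fix the other locks and the coins of the algorithm. The answers of both oracles depend only on the columns $A(\cdot,z')$ of known strategies $z'$. The column of $(t,j)$ is determined by opening $j$ in lock $t$. So the run can be simulated by opening $j$ when $(t,j)$ first becomes known, and Lemma 8 applies.

By (d) and Markov's inequality, the probability that at least half of the first $T-1$ stages are quick is at most $1/2$. The algorithm succeeds with probability at least $2/3$, so some successful run has fewer quick stages than that. By (b) and (c), this run finds every key. It therefore knows at least $q(T-1)/2=\Omega(m^2B)$ strategies, and each call supplies at most one. ∎

The simulation in (d) reveals the whole column of every known strategy. So the bound also holds if strategies are returned as vectors in $\mathbb R^{O(r)}$ and the payoffs are a known bilinear form in these vectors.

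## 6 Correlated and Nash equilibria

A distribution on profiles is an *$\epsilon$-correlated equilibrium* if no player gains more than $\epsilon$ by applying a fixed map to his or her own strategy. Every $\epsilon$-Nash equilibrium has this property.

**Proposition 10.** *For every integer $M\ge1$ there is a symmetric two-player game of rank at most $8$ in which finding an $\epsilon$-correlated equilibrium with $\epsilon<(M+1)^{-2}$ takes at least $M$ best-response calls.*

*Proof.* The strategies are $0,\dots,M$, and the initial strategy is $0$. Playing $a$ against $b$ earns $1-(a-b-1)^2/(M+1)^2$. This matrix has rank at most $3$, so the game has rank at most $8$.

A best response to a mixture with mean $\bar b$ is a strategy nearest to $\bar b+1$. Each call thus raises the largest known strategy by at most one. After fewer than $M$ calls, the map $a\mapsto a+1$ is defined on all known strategies. At the profile $(a,b)$, it gains $(1-2(a-b))/(M+1)^2$ for the first player and $(1-2(b-a))/(M+1)^2$ for the second. These gains sum to $2/(M+1)^2$ at every profile, so one player gains more than $\epsilon$ in expectation. ∎

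In the same game, Theorem 2 finds an $\epsilon$-CCE with $O(\log(1/\epsilon))$ calls.

## Appendix A. Finite precision

We complete the proof of Theorem 2 for rational $G$. The weights are kept rational, and $N$ still denotes the exact minimizer for the current weights. We use the fact that an efficiently computable convex Lipschitz function can be minimized over an explicit convex body to additive error $2^{-L}$ in time polynomial in $L$ and the input size (Grötschel, Lovász and Schrijver, 1988, Chapter 4).

**The matrix $N$.** By (2), $N^{-2}=I+\sum_i\lambda_ia_ia_i^T/|Na_i|$, where zero vectors are omitted. The operator norm $\mu$ of $N^{-1}$ thus satisfies $\mu^2\le1+\mu\sum_i\lambda_i|a_i|$. For both pools, the eigenvalues of $N$ therefore lie in $[\Lambda^{-O(1)},1]$. Since $J$ is strongly convex, we can compute $N$ to polynomially many bits. The norms, the numbers $w_i$ and $t$, and the map $v(\cdot)$ depend on $N$ with Lipschitz constants $\Lambda^{O(1)}$.

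**The test on $\|c\|$.** Skipping the search is valid when $\|c\|\le1/2$. Running it is valid when $\|c\|\ge3/8$, because then $v(c/(16\|c\|))\in V$. An approximate comparison is therefore enough.

**The alternative (A) or (B).** Let $\alpha(v)\ge0$ be the total violation of the two inequalities that define $V$ inside its box. Let $\beta(g)=\max\{0,\frac12\|g\|_x-\langle F,g\rangle_x\}$. For a large constant $C_1$, consider the convex–concave function
$$\Theta(v,g)=L_v(g)+\Lambda^{C_1}\big(\alpha(v)-\beta(g)\big),\qquad v\in[-\tfrac18,\tfrac18]^m,\quad g\in[-1,1]^{m+1}.$$
Nested convex minimization finds a rational pair with duality gap at most $1/4$. Approximate evaluation of this pair certifies one of two outcomes.

- We have $v$ with $\max_g\Theta(v,g)\le1$. Taking $g=0$ gives $\alpha(v)\le\Lambda^{-C_1}$, so reweighting by $v$ raises $\Phi$ by at least $1/256$. Also $L_v(f(d))\le1$ whenever $f(d)\in K$. These are the only properties of (A) used in claims (c) and (f).
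- We have $g$ with $\min_v\Theta(v,g)>0$. Then $L_v(g)>\Lambda^{C_1}\beta(g)\ge0$ for all $v\in V$. Since $|L_v(g)|\le\Lambda^{O(1)}\|g\|_x$, we get $g\ne0$ and $\langle F,g\rangle_x\ge\|g\|_x/4$. This suffices for claim (b) and Corollary 5.

**Rounding.** We replace each new weight vector, before it is queried or used, by a coordinatewise upper approximation. We choose it with $O(\log\Lambda)$ bits per entry and total excess at most $\Lambda^{-3}$. By Lemma 3(ii), this does not lower either potential.

The remaining estimates have room for the excess. The growth factor in (a) stays below $3/2$. Each error in (b) stays below $\Lambda$. In (c), $h$ rises by at most $3$, and the displayed quantity stays below $-1/4$. In (e), $\Delta^TM_k\Delta\le1/64$, so the determinant still doubles. At termination, $h(\lambda)\le1+3\epsilon\Lambda/4\le\epsilon\Lambda$. Each step thus takes polynomial time, and the bound on the number of steps is unchanged. ∎
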